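\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\nn}[1]{\|#1\|_{\mathbb{E}}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Multi-Layer Hierarchical Federated Learning with Quantization: A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Azimi-Abarghouyi and Fischione stated a convergence theorem for \texttt{QMLHFL}, a quantized federated learning algorithm on an arbitrary hierarchy with $N$ layers. We show that the theorem is false as printed: a two-layer system meets all its hypotheses and violates its bound, even with exact gradients. We then give a short proof of a corrected theorem for the same networks, losses, and quantizers. The printed bound holds, with all its constants, once the largest admissible learning rate is divided by $200N$. If that rate is divided by only $8$, the speed term is unchanged and the error terms at most double, at any depth. The proof rests on one induction over the layers and one counting argument.
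\end{abstract}

\begin{IEEEkeywords}
Federated learning, hierarchical systems, quantization, convergence analysis
\end{IEEEkeywords}

\section{Introduction}
In federated learning (FL), devices take gradient steps on their own data and a server averages the results~\cite{mcmahan}. Large networks place several tiers of servers between the devices and the cloud, and compress what each tier sends upward. The algorithm \texttt{QMLHFL} of Azimi-Abarghouyi and Fischione~\cite{source} allows any number of tiers, each with its own iteration count and quantizer. Their main result~\cite[Theorem~1]{source} bounds its average squared gradient norm for smooth non-convex losses.

This paper simplifies the analysis behind that result. The printed statement is false, so we cannot prove it at full strength. We prove its exact conclusion under a smaller learning rate, and we prove that some reduction is unavoidable.

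\subsection{Why a New Proof is Needed}
\begin{itemize}
\item \textbf{Length:} The proof in~\cite{source} expands the nested quantizers in full, works through the first three, and extends the pattern to general depth.
\item \textbf{Correctness:} Its step marked $(a)$ treats the accumulated noise as orthogonal to the sum of the true gradients, and so does its bound on the global update. Later gradients depend on earlier noise, so this drops a cross term. Section~V shows that the cross term can break the theorem itself.
\end{itemize}

\subsection{Related Works}
The quantizer model comes from~\cite{qsgd} and was combined with local steps in~\cite{fedpaq}. The closest predecessor of~\cite{source} is the two-layer analysis of Liu \emph{et al.}~\cite{liu}. Its learning-rate condition is different and excludes our counterexample. Wang \emph{et al.}~\cite{wang} treat any number of layers, but without quantization. We know of no other proof or correction of~\cite[Theorem~1]{source}.

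Two ingredients below are borrowed. The outer descent argument, which keeps the negative squared gradients in order to absorb the drift, is the one used in~\cite{source} and is familiar from local SGD~\cite{coop}. Splitting a sum into conditional means and martingale differences is also standard; see~\cite[Lemma~4]{scaffold}. The usual form of that split costs a factor of two, which would become $2^N$ if paid at every layer.

\subsection{Contributions}
\textit{Short Analysis:} One lemma bounds every update sent in the network, with a constant independent of the depth. It controls both the drift of the devices and the step of the cloud, so no nested expression is ever expanded.

\textit{Corrected Theorem:} Theorem~\ref{main} recovers the bound of~\cite{source} in its original generality. The only hypothesis that changes is the threshold on the learning rate.

\textit{Counterexample:} Theorem~\ref{false} shows that, at the original threshold, both the speed term and the error terms can be too small.

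\section{System Model}
\subsection{Multi-Layer Setup}
The network is a tree with $M$ devices at layer $0$, edge servers at layers $1,\dots,N-1$, and the cloud at layer $N$. The number $M$ is called $N_{\rm tot}$ in~\cite{source}. Layer $n$ has $C_n$ nodes, so $C_0=M$. We write $|v|\ge1$ for the number of devices under node $v$, and $v_n(i)$ for the layer-$n$ ancestor of device $i$, with $v_0(i)=i$. Counting by ancestor gives
\begin{equation}\label{count}
\sum_i \frac1{|v_n(i)|}=C_n .
\end{equation}

\subsection{Learning Problem}
The devices jointly minimize a loss $F:\mathbb R^d\to\mathbb R$ with minimizer $\w^*$, starting from a fixed model $\w_0$.

\section{Multi-Layer Hierarchical Federated Learning}
\subsection{Algorithm}
We restate \texttt{QMLHFL} recursively. Its parameters are a learning rate $\mu>0$, positive integers $\tau_1,\dots,\tau_N$, and quantizers $Q_1,\dots,Q_N$. In a \emph{run}, a node at layer $n-1$ receives a model $\z$ from its parent, performs $\tau_n$ iterations that lead to a model $\z'$, and returns $Q_n(\z'-\z)$.

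\textbf{Local Update:} An iteration of a device subtracts $\mu$ times a stochastic gradient from its model.

\textbf{Edge Aggregation:} In an iteration of a server $v$, every child $u$ performs one run from the current model of $v$. The server adds the returned vectors to its model, with weights $|u|/|v|$.

\textbf{Cloud Aggregation:} The cloud iterates in the same way, and one of its iterations takes $\w_t$ to $\w_{t+1}$.

Every stochastic gradient and every quantization uses fresh, independent randomness.

\subsection{Quantization}
\textbf{Assumption 1 (Unbiased Quantization):} There are constants $q_n\ge0$ such that $\E Q_n(\z)=\z$ and $\E\|Q_n(\z)-\z\|^2\le q_n\|\z\|^2$ for all $\z$.

\section{Convergence Analysis}
The other two assumptions are also those of~\cite{source}.

\textbf{Assumption 2 (Lipschitz-Continuous Gradient):} $\nabla F$ is $L$-Lipschitz.

\textbf{Assumption 3 (Gradient Variance Bound):} At every device, a stochastic gradient at $\w$ has mean $\nabla F(\w)$ and variance at most $\sigma^2$.

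Put $P_n=\prod_{j\le n}\tau_j$, $P=P_N$, and $\Pi_n=\prod_{j\le n}(1+q_j)$, with $P_0=\Pi_0=1$. Along a path $v_0,v_1,\dots$ from a device to the cloud, define
\begin{equation}\label{A}
\mathcal A_0=q_1\tau_1,\qquad
\mathcal A_n=|v_n|\,q_{n+1}P_{n+1}+|v_{n-1}|(1+q_{n+1})\mathcal A_{n-1}.
\end{equation}
With maxima taken over paths, let $\rho(\mu)=L^2\mu^2\alpha+L\mu\beta$, where
\[
\alpha=\sum_{n=1}^{N}\frac{P_n(P_n-P_{n-1})}{2}+\sum_{n=1}^{N-1}P_{n+1}\max\mathcal A_{n-1},
\qquad
\beta=P+\frac{\max\mathcal A_{N-1}}{M}.
\]
The two error terms are
\[
\mathcal E_1=\frac{L^2\mu^2\sigma^2}{2}\sum_{n=0}^{N-1}\frac{C_n}{M}(\tau_{n+1}-1)\Pi_nP_n,
\qquad
\mathcal E_2=\frac{L\mu\sigma^2\Pi_N}{M}.
\]
In this notation, \cite[Theorem~1]{source} asserts that $\rho(\mu)\le1$ implies
\begin{equation}\label{bound}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\w_t)\|^2
\le\frac{2(F(\w_0)-F(\w^*))}{\mu TP}+\mathcal E_1+\mathcal E_2 .
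\end{equation}
The corrected statement is the following.

\begin{theorem}\label{main}
Let Assumptions 1--3 hold, and let $T\ge1$.
\begin{itemize}
\item[(a)] If $\rho(4\mu)<1$, then \eqref{bound} holds with $\mathcal E_1+\mathcal E_2$ divided by $1-\rho(4\mu)$.
\item[(b)] If $\rho(200N\mu)\le1$, then \eqref{bound} holds exactly as written.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{remark}
Let $\mu_0$ solve $\rho(\mu_0)=1$, so that it is the largest rate allowed in~\cite{source}. For $\mu\le\mu_0/8$ we have $\rho(4\mu)\le1/2$, and part~(a) at most doubles the error terms. Part~(b) applies for $\mu\le\mu_0/(200N)$. Neither factor depends on the number of devices, the iteration counts, or the quantizers.
\end{remark}

\begin{remark}
For the common choice $\mu=c/\sqrt T$, part~(b) gives the printed bound for all sufficiently large $T$.
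\end{remark}

The condition becomes simple in the \textit{special case} of exact transmission, where every $\mathcal A_n$ vanishes, $\alpha\le P^2/2$, and $\beta=P$.

\begin{corollary}
If all $q_n=0$ and $\mu\le1/(10LP)$, then \eqref{bound} holds with $2(\mathcal E_1+\mathcal E_2)$ in place of $\mathcal E_1+\mathcal E_2$.
\end{corollary}

\section{A Counterexample}
In the example below, noise enters along a concave direction of the loss, where the next gradient step enlarges it. The upper quantizer then transfers the enlarged variance to convex directions.

\begin{theorem}\label{false}
For each $\sigma\in\{0,1\}$ there is a two-layer system that satisfies Assumptions 1--3 and $\rho(\mu)<1$, but violates \eqref{bound} at $T=5000$.
\end{theorem}
\begin{IEEEproof}
\textit{Setup.} Give each of the $M$ devices its own edge server, and take $\tau_1=1$, $\tau_2=2$, $\mu=0.01$. For $\w=(x,\y)\in\mathbb R\times\mathbb R^M$ and $b=0.04$, let
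\[
F(\w)=f(x)+\tfrac12\|\y\|^2,\qquad
f(x)=\begin{cases}-x^2/2,&|x|\le b,\\ (|x|-2b)^2/2-b^2,&|x|>b.\end{cases}
\]
Then $L=1$ and $F(\w^*)=-b^2$. Start at $x_0=0$ and $\|\y_0\|=1$. Let the stochastic gradient be $\nabla F(\w)+\sigma(s,\mathbf 0)$, and set
\[
Q_1(\z)=\z+2\|\z\|(s',\mathbf 0),\qquad
Q_2(\z)=\z+\sqrt{16.3}\,\|\z\|(0,\boldsymbol\zeta),
\]
where $s,s'$ are uniform signs and $\boldsymbol\zeta$ is a standard Gaussian vector in $\mathbb R^M$. Assumption~1 holds with $q_1=4$ and $q_2=16.3M$. Hence $\mathcal A_1=6q_2+4$, $\alpha=9$, and $\beta=99.8+4/M$, so that $\rho(\mu)=0.9989+0.04/M<1$ for $M\ge37$. The right side of \eqref{bound} equals
\begin{equation}\label{claimed}
50.16/T+(0.81525+0.05/M)\sigma^2 .
\end{equation}

\textit{One run of an edge server.} Suppose the run starts at $(0,\y)$ with $Z=\|\y\|^2\le1$. After one iteration the first coordinate is $x'=-\mu\sigma s+2\mu\sqrt{\sigma^2+Z}\,s'$. Thus $|x'|<b$ and $\E x'^2=\mu^2(5\sigma^2+4Z)$. The next true gradient is $(-x',(1-\mu)\y)$. After the second iteration, the first coordinate $x''$ therefore has mean zero and
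\begin{equation}\label{cross}
\E x''^2=\bigl((1+\mu)^2+4\mu^2\bigr)\E x'^2+5\mu^2\sigma^2+4\mu^2(1-\mu)^2Z .
\end{equation}
The input of $Q_2$ is $\boldsymbol\delta=(x'',-(2\mu-\mu^2)\y)$, which gives
\[
\E\|\boldsymbol\delta\|^2=\mu^2\,(11.9625\,Z+10.1025\,\sigma^2).
\]

\textit{Many devices.} Define $Z_0=1$ and
\begin{align*}
Z_{t+1}&=(1-\mu)^4Z_t+16.3\mu^2(11.9625\,Z_t+10.1025\,\sigma^2)\\
&=0.980094885\,Z_t+0.016467075\,\sigma^2 .
\end{align*}
All $Z_t$ lie in $[0,1]$. We show by induction on $t$ that $(x_t,\|\y_t\|^2)\to(0,Z_t)$ in probability as $M\to\infty$.

Given $\w_t$, the inputs $\boldsymbol\delta_1,\dots,\boldsymbol\delta_M$ of $Q_2$ are i.i.d. The first coordinate and the squared norm of each are functions of four signs and of $(x_t,\|\y_t\|^2)$. These functions are continuous and do not depend on $M$. Chebyshev's inequality and the induction hypothesis then give, in probability,
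\[
x_{t+1}\to0,\qquad
W:=\frac1M\sum_i\|\boldsymbol\delta_i\|^2\to\mu^2(11.9625\,Z_t+10.1025\,\sigma^2).
\]
Given $\w_t$ and the $\boldsymbol\delta_i$, the vector $\y_{t+1}$ has the law of $(1-\mu)^2\y_t+\sqrt{16.3W/M}\,\boldsymbol\zeta$. Since $\|\boldsymbol\zeta\|^2/M\to1$ and $\y_t^\top\boldsymbol\zeta/\sqrt M\to0$ in probability, the induction is complete.

\textit{Comparison.} We have $\|\nabla F(\w_t)\|^2\ge\|\y_t\|^2$. By Fatou's lemma, the left side of \eqref{bound} has lower limit at least $\frac1T\sum_{t<T}Z_t$ as $M\to\infty$. Take $T=5000$. For $\sigma=0$, the geometric sum gives $\frac1T\sum_{t<T}Z_t>50.2/T$, whereas \eqref{claimed} is $50.16/T$. For $\sigma=1$, the $Z_t$ decrease to a limit above $0.827$, whereas \eqref{claimed} tends to a value below $0.826$. In both cases \eqref{bound} fails for all large $M$.
\end{IEEEproof}

\begin{remark}
The orthogonal split used in~\cite{source} would put $1+\mu^2$ in place of $(1+\mu)^2$ in \eqref{cross}. The resulting violation is small, but it occurs at $\sigma=0$. No enlargement of the constants in $\mathcal E_1$ and $\mathcal E_2$ can therefore repair the theorem. To keep the speed term, as both parts of Theorem~\ref{main} do, one must tighten the condition $\rho(\mu)\le1$.
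\end{remark}

\section{Conclusions}
The convergence bound stated for \texttt{QMLHFL} fails at its original learning-rate threshold and holds below a smaller one, by a short induction over the layers. We have not optimized the factors $4$ and $200N$. We have also not determined whether the dependence on $N$ in part~(b) is necessary, or whether the original threshold suffices when the whole right side of \eqref{bound} is multiplied by an absolute constant.

\appendix[Proof of Theorem~\ref{main}]
Write $\nn{X}=(\E\|X\|^2)^{1/2}$. All second moments below are finite, because $\nabla F$ grows at most linearly.

Fix a global iteration $t$. During it, device $i$ takes steps $k=0,\dots,P-1$. Let $\w_{ik}$ be the model at which step $k$ is taken, and let $g_{ik}=\nabla F(\w_{ik})$. With $\avg$ denoting the average over the $MP$ pairs $(i,k)$, put
\[
G=\nn{\nabla F(\w_t)}^2,\quad
H=\avg\nn{g_{ik}}^2,\quad
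S=\avg\nn{g_{ik}-\nabla F(\w_t)}^2,\quad
R=\frac{L}{\mu P}\nn{\w_{t+1}-\w_t}^2 .
\]
By unbiasedness, $\w_{t+1}-\w_t$ and $-\mu P\avg g_{ik}$ have the same mean given $\w_t$. Smoothness and the identity $2x^\top y=\|x\|^2+\|y\|^2-\|x-y\|^2$ therefore give
\begin{equation}\label{descent}
D_t:=\frac{2}{\mu P}\,\E\{F(\w_t)-F(\w_{t+1})\}\ \ge\ G+H-R-S .
\end{equation}
Set $\rho_1=16L^2\mu^2\alpha$ and $\rho_2=4L\mu\beta$, so that $\rho_1+\rho_2=\rho(4\mu)$. We bound $R$ and $S$ with the same lemma.

\medskip
\textbf{A Bound for Every Update:}
A \emph{block} of level $0$ is a single pair $m=\{(i,k)\}$, and $U_m$ is the stochastic gradient computed there. A block $m$ of level $n\in\{1,\dots,N\}$ is the set of pairs involved in one run of a node $v$ at layer $n-1$. It has $|m|=|v|P_n$ elements, and $U_m$ is $-|v|/\mu$ times the vector that the run returns. The blocks of each level partition the pairs.

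This scaling removes the aggregation weights. If $c$ ranges over the level-$(n-1)$ blocks inside $m$, then $U_m$ is an unbiased quantization of $\sum_cU_c$ with variance parameter $q_n$. We also regard the cloud iteration as one block of level $N+1$, with $\tau_{N+1}=1$ and $q_{N+1}=0$. For that block, $|m|=MP$ and $\w_{t+1}-\w_t=-\mu U_m/M$.

Let $\E_m$ denote expectation given everything that precedes the first step of $m$. With $\ell$ ranging over pairs, define
\[
H_m=\sum_{\ell\in m}\nn{g_\ell}^2,\qquad
\bar U_m=\E_mU_m=\sum_{\ell\in m}\E_mg_\ell,\qquad
Y_m=U_m-\bar U_m .
\]
Then $\nn{\bar U_m}^2\le|m|H_m$ and $\nn{U_m}^2=\nn{\bar U_m}^2+\nn{Y_m}^2$. Two vectors $Y_m,Y_{m'}$ are orthogonal in mean square if their blocks occupy disjoint time intervals, since the earlier vector is known when the later block starts. They are also orthogonal for distinct simultaneous blocks of the same level, by conditional independence.

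Finally, let $a_m=0$ at level $0$, and let $a_m=q_n|m|+(1+q_n)\max_ca_c$ at level $n\ge1$. Along a maximizing path, this is recursion \eqref{A} without the factor $|v_{n-1}|\ge1$. Hence $a_m\le\max\mathcal A_{n-1}$ at levels $n\le N$, where $\mathcal A_{-1}:=0$, and $a_m\le\max\mathcal A_{N-1}$ at level $N+1$.

\begin{lemma}\label{key}
Every block $m$ of level $n$ satisfies
\[
\nn{U_m}\le\sigma\sqrt{\Pi_n|m|}+2\sqrt{(a_m+|m|)H_m}.
\]
\end{lemma}
\begin{IEEEproof}
Only the fluctuation of the gradients can correlate with the noise, so we track it separately. Let
\[
K_m=\sum_{\ell\in m}\nn{g_\ell-\E_mg_\ell}^2\le H_m,\qquad
B_m=\Pi_n|m|\sigma^2+a_mH_m .
\]
We prove by induction on $n$ that
\begin{equation}\label{ind}
\nn{Y_m}\le\sqrt{B_m}+\sqrt{(a_m+|m|)K_m}.
\end{equation}
This implies the lemma, by $\nn{U_m}^2\le\nn{Y_m}^2+|m|H_m$ and the planar triangle inequality
\begin{equation}\label{tri}
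\sqrt{(x+y)^2+z}\le\sqrt{x^2+z}+y\qquad(x,y,z\ge0).
\end{equation}

At level $0$, \eqref{ind} is Assumption~3. At level $n\ge1$, put $X=\sum_cU_c$, $a=\max_ca_c$, and $B=\Pi_{n-1}|m|\sigma^2+aH_m\ge\sum_cB_c$. For $\ell\in c$, let $d_\ell=\E_cg_\ell-\E_mg_\ell$. Then
\[
X-\bar U_m=\sum_cY_c+\sum_{\ell\in m}d_\ell,\qquad
K_m=\sum_cK_c+\sum_{\ell\in m}\nn{d_\ell}^2,
\]
where the second identity is the law of total variance. Each of the $\tau_n$ iterations in $m$ involves $s=|m|/\tau_n$ pairs, so $|c|\le s$. In the first iteration $\E_c=\E_m$, so at most $|m|-s$ of the $d_\ell$ are nonzero. Orthogonality of the $Y_c$, the induction hypothesis, and the Minkowski and Cauchy--Schwarz inequalities give
\begin{align*}
\nn{X-\bar U_m}
&\le\sqrt B+\sqrt{(a+s)\textstyle\sum_cK_c}+\sqrt{(|m|-s)\textstyle\sum_\ell\nn{d_\ell}^2}\\
&\le\sqrt B+\sqrt{(a+|m|)K_m}.
\end{align*}
By Assumption~1,
\[
\nn{Y_m}^2\le\nn{X-\bar U_m}^2+q_n\nn{X}^2\le(1+q_n)\nn{X-\bar U_m}^2+q_n|m|H_m .
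\]
Now \eqref{tri} yields \eqref{ind}, because $(1+q_n)B+q_n|m|H_m=B_m$ and $(1+q_n)(a+|m|)=a_m+|m|$.
\end{IEEEproof}

\medskip
\textbf{The Term $R$ of \eqref{descent}:}
The block of level $N+1$ has $H_m=MPH$ and $a_m+|m|\le M\beta$. Lemma~\ref{key} gives
\begin{equation}\label{R}
\sqrt R\le\sqrt{\mathcal E_2}+\sqrt{\rho_2H}.
\end{equation}

\textbf{The Term $S$ of \eqref{descent}:}
Write $k=\sum_{n=0}^{N-1}k_nP_n$ with digits $0\le k_n<\tau_{n+1}$. Before step $k$, the node $v_n(i)$ has finished $k_n$ iterations of its current run. Let $\mathcal M_{ik}$ collect, for all $n<N$, the level-$n$ blocks used in those iterations. Give each such block the weight $\omega_m=1/|v_n(i)|$, which depends only on $m$. Then
\[
\w_{ik}-\w_t=-\mu\sum_{m\in\mathcal M_{ik}}\omega_m(\bar U_m+Y_m).
\]
In sums over blocks, $n$ denotes the level of $m$. The construction gives two counting facts.
\begin{itemize}
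\item[(i)] We have $\omega_m|m|\le P_n$, and $\omega_m|m|$ sums to $k_nP_n$ over the level-$n$ blocks of $\mathcal M_{ik}$.
\item[(ii)] A level-$n$ block belongs to $\mathcal M_{ik}$ for at most $1/\omega_m$ devices $i$ and at most $P_{n+1}-P_n$ steps $k$.
\end{itemize}
By (i) and Cauchy--Schwarz, $\nn{\sum\omega_m\bar U_m}^2\le k\sum\omega_mH_m$. Blocks of different levels in $\mathcal M_{ik}$ occupy disjoint time intervals, so all the $Y_m$ in the sum are orthogonal. Lemma~\ref{key}, Minkowski's inequality, and (i) then give
\[
\nn{\textstyle\sum\omega_mY_m}
\le\sigma\sqrt{\textstyle\sum\omega_m^2\Pi_n|m|}+2\sqrt{\textstyle\sum\omega_m(a_m+P_n)H_m}.
\]
Using Assumption~2 and $(x+y)^2\le2x^2+2y^2$, we obtain
\begin{equation}\label{point}
\nn{g_{ik}-\nabla F(\w_t)}\le\sqrt{V_{ik}}+r_{ik},
\end{equation}
where
\[
V_{ik}=L^2\mu^2\sigma^2\sum_{n=0}^{N-1}\frac{k_nP_n\Pi_n}{|v_n(i)|},\qquad
r_{ik}^2=L^2\mu^2\sum_{m\in\mathcal M_{ik}}\omega_m(2k+8P_n+8a_m)H_m .
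\]
The digit $k_n$ has mean $(\tau_{n+1}-1)/2$, so \eqref{count} gives $\avg V_{ik}=\mathcal E_1$. By (ii),
\[
\avg r_{ik}^2\le L^2\mu^2H\sum_{n=0}^{N-1}(P_{n+1}-P_n)\bigl(2(P-1)+8P_n+8\max\mathcal A_{n-1}\bigr)\le\rho_1H .
\]
For the last step, the terms $2(P-1)$ contribute $2(P-1)^2\le2\sum_n(P_{n+1}-P_n)(P_{n+1}+P_n)$. Moreover, $2P_{n+1}+10P_n\le7P_{n+1}$ whenever $P_{n+1}\ne P_n$. The whole sum is thus at most $14\alpha$. Taking root mean squares in \eqref{point} gives
\begin{equation}\label{S}
\sqrt S\le\sqrt{\mathcal E_1}+\sqrt{\rho_1H}.
\end{equation}

\textbf{Final Bound, Part (a):}
By \eqref{R}, \eqref{S}, and the Minkowski and Cauchy--Schwarz inequalities,
\[
R+S\le\Bigl(\sqrt{\mathcal E_1+\mathcal E_2}+\sqrt{\rho(4\mu)H}\Bigr)^2\le\frac{\mathcal E_1+\mathcal E_2}{1-\rho(4\mu)}+H .
\]
Hence \eqref{descent} gives $G\le D_t+(\mathcal E_1+\mathcal E_2)/(1-\rho(4\mu))$. Averaging over $t$ proves (a), since
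\begin{equation}\label{tele}
\sum_{t=0}^{T-1}D_t\le\frac{2(F(\w_0)-F(\w^*))}{\mu P}.
\end{equation}

\textbf{Final Bound, Part (b):}
The early steps of a run carry less noise than the average step, and this pays for the extra factor in (a). Put $\epsilon=1/(20N)\le0.05$. The hypothesis gives $\rho_1\le(0.4\epsilon)^2$ and $\rho_2\le0.4\epsilon$.

Choose $n$ whose summand in $\mathcal E_1$ is largest, and let $I$ be the set of pairs with $k_n\le(\tau_{n+1}-1)/2$. It contains at least half of all pairs. On $I$, the mean of $k_n$ is at most half its overall mean, while $i$ and the other digits stay uniform and independent. So the mean of $V_{ik}$ on $I$ is at most $(1-\frac1{2N})\mathcal E_1=(1-10\epsilon)\mathcal E_1$. By \eqref{point}, every pair satisfies $\sqrt G\le\sqrt{V_{ik}}+\nn{g_{ik}}+r_{ik}$. Taking root mean squares over $I$, and using $2(1+\sqrt{\rho_1})^2\le2.1$, we get
\begin{equation}\label{G}
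\sqrt G\le\sqrt{(1-10\epsilon)\mathcal E_1}+\sqrt{2.1H}.
\end{equation}
Apply $(x+y)^2\le(1+\theta)x^2+(1+1/\theta)y^2$ to \eqref{R}, \eqref{S}, and \eqref{G}, with $\theta=\epsilon$, $5\epsilon^2$, and $5\epsilon$, respectively:
\[
R\le(1+\epsilon)\mathcal E_2+0.42H,\qquad
S\le(1+5\epsilon^2)\mathcal E_1+0.04H,\qquad
\epsilon G\le(\epsilon-5\epsilon^2)\mathcal E_1+0.53H .
\]
Adding these gives $R+S+\epsilon G\le(1+\epsilon)(\mathcal E_1+\mathcal E_2)+H$. Thus \eqref{descent} yields $G\le D_t/(1+\epsilon)+\mathcal E_1+\mathcal E_2$. Averaging over $t$ and using \eqref{tele}, whose right side is nonnegative, proves \eqref{bound}. \hfill$\blacksquare$

\begin{thebibliography}{9}
\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{source} S.~M. Azimi-Abarghouyi and C.~Fischione, ``A generalized hierarchical federated learning framework with theoretical guarantees,'' arXiv:2505.08145, 2025.
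\bibitem{qsgd} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, and M.~Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{fedpaq} A.~Reisizadeh, A.~Mokhtari, H.~Hassani, A.~Jadbabaie, and R.~Pedarsani, ``FedPAQ: A communication-efficient federated learning method with periodic averaging and quantization,'' in \emph{Proc. AISTATS}, 2020, arXiv:1909.13014.
\bibitem{liu} L.~Liu, J.~Zhang, S.~Song, and K.~B. Letaief, ``Hierarchical federated learning with quantization: Convergence analysis and system design,'' \emph{IEEE Trans. Wireless Commun.}, 2023, arXiv:2103.14272.
\bibitem{wang} J.~Wang, S.~Wang, R.-R. Chen, and M.~Ji, ``Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD,'' in \emph{Proc. AAAI}, 2022, arXiv:2010.12998.
\bibitem{coop} J.~Wang and G.~Joshi, ``Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
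\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020, arXiv:1910.06378.
\end{thebibliography}

\end{document}
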